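# How Closely Can an Exactly Minimizable Multiphase Model Approximate the Mumford-Shah Energy?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bae and Tai showed that, under a condition on the phase constants, four-phase segmentation can be solved exactly by one graph cut if some boundaries are counted twice. We determine how far such an approximation of the model can be carried. We consider discrete energies with fixed constants, any pairwise boundary cost, and arbitrary nonnegative pixel and edge weights. We assume P ≠ NP.

For the $L^1$ data term, and for the $L^2$ data term with unrestricted intensities, every polynomial-time solvable model with $n$ gray phases and one label per phase misses the Mumford-Shah minimum by a worst-case factor of at least $\lceil\sqrt{2n-1}\rceil-1$. For suitable constants, this factor is attained by a new model that needs a single graph cut. For a fixed number $k$ of channels the lower bound has order $n^{1/(2k)}$, even with several labels per phase, and this order is attained when $n$ is a $2k$-th power.

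For gray intensities in a bounded range and any integer exponent, we show that, with one label per phase, the largest and smallest boundary costs must have a ratio of order at least $\sqrt n$, up to a logarithmic factor depending on the constants. In this setting the Chan-Vese model with three or more level set functions is NP-hard for all distinct constants.

## 1 Introduction

The piecewise constant Mumford-Shah model [12] is a standard formulation of multiphase image segmentation, and its discrete version is NP-hard. One remedy is to minimize it approximately. Alpha-expansion [3], for instance, comes within a factor 2 of the minimum. Another remedy is to modify the length term until exact minimization becomes possible.

Ishikawa's construction [9] does this for any number $n$ of phases, but counts some boundaries $n-1$ times. The model of Vese and Chan [16] uses $\log_2 n$ level set functions and counts a boundary at most $\log_2 n$ times. Bae and Tai [1, 2] found that for $n=4$, after a permutation of the phases, it can be minimized by one graph cut under a condition on the constants. They left open what happens for more phases.

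Behind this lies a more general question: among all boundary costs that allow exact minimization, how close can one get to the Mumford-Shah energy? In the settings specified below, the answer for gray images has order $\sqrt n$. Thus Ishikawa's model can be improved considerably, but the logarithmic factor of Vese and Chan is out of reach. The reason is that every tractable model is secretly a level set model, built from at most two nested families of level set functions per channel.

The closest work on the complexity side concerns the minimum 0-extension problem, in which the unary terms are distances to labels. Karzanov [10] and Hirai [8] showed that it is tractable exactly for orientable modular metrics. Dvořák and Kolmogorov [7] extended this to distances to pairs of labels. These results do not bound the number of phases in terms of the diameter, since stars of every size are orientable modular. Our bounds come from the interaction between the metric and the intensity data term. We use the general dichotomy of Thapper and Živný [15] as a tool.

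Sections 1.1 and 1.2 give the definitions and results. Section 2 constructs the new models. Section 3 collects properties of tractable models, with proofs in the appendix. Section 4 derives the level set representation and the lower bounds on the approximation factor. Section 5 treats bounded intensities, and Section 6 treats the Chan-Vese model.

### 1.1 The discrete Mumford-Shah energy and multiphase models

All input numbers are rational. Fix a set $C\subset\mathbb R^k$ of $n\ge2$ constants. An *instance* consists of a finite pixel set $\mathcal P$, intensities $u_p\in\mathbb R^k$, and weights $\lambda_p\ge0$ and $w_{pq}\ge 0$. The Mumford-Shah energy of $\psi:\mathcal P\to C$ is

$$E_{MS}(\psi)=\sum_p\lambda_p\|\psi_p-u_p\|_\beta^\beta+\sum_{\{p,q\}}w_{pq}\,[\psi_p\ne\psi_q].$$

A *model* $(V,c,d)$ consists of a finite label set $V$, a surjection $c:V\to C$, and a symmetric cost $d$ on $V\times V$ which is zero on the diagonal and positive elsewhere. The energy of $x:\mathcal P\to V$ is

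$$E(x)=\sum_p\lambda_pf_{u_p}(x_p)+\sum_{\{p,q\}}w_{pq}\,d(x_p,x_q),\qquad f_u(y)=\|c(y)-u\|_\beta^\beta. \tag{1}$$

The model is *simple* if $c$ is injective. The Chan-Vese model with $m$ level set functions has $V=\{0,1\}^m$, with $d$ the Hamming distance.

The *loss* of a model is the infimum of all $A$ such that every instance has a minimizer $x$ of $E$ with $E_{MS}(c\circ x)\le A\min E_{MS}$. A simple model with $1\le d\le D$ off the diagonal has loss at most $D$, because $E_{MS}(c\circ x)\le E(x)\le D\,E_{MS}(c\circ x)$.

We consider three settings.

- **(L1)** $\beta=1$, and the constants and intensities lie in $[0,L]^k$.
- **(L2)** $\beta=2$, and the intensities are unrestricted, as under Gaussian noise.
- **(B)** $k=1$, $\beta$ is any positive integer, and the constants and intensities lie in $[0,L]$, as in [1].

A model is *tractable* if (1) can be minimized in polynomial time over all instances of the setting. We assume P ≠ NP throughout. Every model that we exclude is NP-hard already on weighted two-dimensional grids with the 8-neighborhood system.

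### 1.2 Main results

**Theorem 1.** *Let $k=1$ and $D_n=\lceil\sqrt{2n-1}\,\rceil-1$.*

*(a) In settings (L1) and (L2), every tractable simple model with $n$ phases has loss at least $D_n$.*

*(b) For suitable constants there is a simple model with $n$ phases and $1\le d\le D_n$ off the diagonal, which is minimized by one graph cut with at most $2D_n$ vertices per pixel. For equally spaced constants the same holds with $D_n$ replaced by $2\lceil\sqrt n\,\rceil-2$. Both constructions work in all three settings.*

In particular, the factor 2 of Bae and Tai can be kept for five gray phases, but under the hypotheses of (a) it cannot be kept for six.

**Theorem 2.** *In settings (L1) and (L2), every tractable model with $n$ phases, simple or not, has loss at least $k\big(\tfrac13n^{1/(2k)}-1\big)$. If $n=r^{2k}$ for an integer $r$, there is a simple model of loss at most $2k(r-1)$ which is minimized by one graph cut.*

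**Theorem 3.** *In setting (B), consider a tractable simple model with $1\le d\le D$ off the diagonal. Let $0<\varepsilon\le\frac12$, and suppose that all constants other than $0$ and $L$ lie in $[\varepsilon L,(1-\varepsilon)L]$. Then*

$$n\le 2+(D+1)(3D+1)\big(1+32(\beta-1)\ln(1/\varepsilon)\big).$$

**Theorem 4.** *Consider the Chan-Vese model with $m$ level set functions and $2^m$ distinct constants, assigned to the phases in any way.*

*(a) In setting (B), it is not tractable if $m\ge3$.*

*(b) In setting (L2), it is tractable if and only if, after replacing some $\phi^i$ by $1-\phi^i$, we have $c(\phi)=c_0+\sum_iv_i\phi^i$ with $\langle v_i,v_j\rangle\le0$ for $i\neq j$.*

*(c) In settings (L1) and (L2), a tractable choice of constants exists if and only if $m\le2k$.*

## 2 Graph cut minimization

### 2.1 Graph construction

We write a gray value as a sum of two terms and represent the terms by Ishikawa layers of opposite orientation. The reversal of one layer is the permutation used in [1]; see also [4]. The encoding of the data term is that of Schlesinger and Flach [14].

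Let $B=\{i_0,\dots,i_1\}\times\{j_0,\dots,j_1\}$, ordered componentwise. Let $\alpha,\alpha'$ be increasing functions, and put

$$c(i,j)=\alpha(i)+\alpha'(j),\qquad d\big((i,j),(i',j')\big)=|i-i'|+|j-j'|.$$

**Proposition 5.** *Let $S\neq\emptyset$ be obtained from $B$ by removing an upward closed set and a downward closed set. Then $(S,c,d)$ is minimized by one graph cut with $(i_1-i_0)+(j_1-j_0)$ vertices per pixel.*

*Proof.* At each pixel use the binary variables $\phi^s=[i\ge s]$ for $i_0<s\le i_1$, and $\chi^t=[j<t]$ for $j_0<t\le j_1$. The cost $d$ is the Hamming distance in these variables. For $f=f_u$,

$$f(i,j)=f(i,j_0)+f(i_0,j)-f(i_0,j_0)+\sum_{s,t}\Delta_{st}\,\phi^s(1-\chi^t),$$

where $\Delta_{st}=f(s,t)-f(s-1,t)-f(s,t-1)+f(s-1,t-1)$. Convexity of $|\cdot|^\beta$ gives $\Delta_{st}\ge0$.

Let the value 1 mean the source side of the cut. The first three terms are affine in the variables and give terminal edges. Each term of the sum is an edge from $\phi^s$ to $\chi^t$ of capacity $\Delta_{st}$.

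The variables must satisfy $\phi^{s+1}\le\phi^s$ and $\chi^t\le\chi^{t+1}$. Removing a quadrant $\{i\ge s,\ j\ge t\}$ means $\phi^s\le\chi^t$. Removing $\{i<s,\ j<t\}$ means $\chi^t\le\phi^s$. Here a variable whose index is out of range is constant, and is identified with the source or sink. Each of these constraints is an edge of infinite capacity. □

Let $r=\lceil\sqrt n\,\rceil$. Take $c(i,j)=ri+j$ on $\{0,\dots,r-1\}^2$ and remove the labels with $c\ge n$. After rescaling, this gives the equally spaced models of Theorem 1(b). Using the full $r\times r$ model independently in each channel gives the second statement of Theorem 2.

### 2.2 Folding the label set

To reach the optimal value $D=D_n$, we let several labels share a constant and then remove the repetitions. Put $s=i+j$ and $t=i-j$. Then $\mathbb Z^2$ becomes the set of pairs with $s\equiv t \pmod 2$, and $d=\max\{|s-s'|,|t-t'|\}$. The diamond

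$$Q=\{0\le s\le D,\ 0\le t\le D\}$$

has diameter $D$ and contains $\lceil(D+1)^2/2\rceil\ge n$ points.

Take $\alpha'=\alpha$ increasing, with $\alpha(i+D)-\alpha(i)$ independent of $i$. Then $c$ is invariant under $t\mapsto-t$ and $t\mapsto t+2D$. Hence the folding map

$$\rho(s,t)=\big(s,\ \operatorname{dist}(t,2D\mathbb Z)\big)$$

preserves $c$. It also fixes $Q$, maps the strip $0\le s\le D$ onto $Q$, and does not increase $d$.

We can make $c$ injective on $Q$, for example by choosing $\alpha(i)=2^{D+1}i+2^{(i\bmod D)}$. Indeed, $c(i,j)$ then determines $s$ and the unordered pair of residues of $i,j$ modulo $D$. These determine $t=2i-s$ modulo $2D$ up to sign, and therefore determine $t\in[0,D]$. A rescaling puts the constants in $[0,L]$.

*Proof of Theorem 1(b).* It remains to construct the first model. List $Q$ by nondecreasing $s$, and let $V$ consist of the first $n$ points. Let

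$$B=\{0,\dots,D\}\times\{-\lfloor D/2\rfloor,\dots,\lfloor D/2\rfloor\},\qquad S=B\cap\rho^{-1}(V).$$

For some $s_0$, the set $S$ consists of all points of $B$ with $0\le s<s_0$ and some with $s=s_0$. So Proposition 5 applies. Applying $\rho$ to a minimizer over $S$ gives a labeling in $V$ of no greater energy. Since $V\subset S$, this is a minimizer over $V$. □

For $D=2$ and $(\alpha(0),\alpha(1),\alpha(2))=(0,1,3)$ we get the five equally spaced constants $-1,0,1,2,3$. Boundaries of the middle phase are counted once, and all others twice. For $D=3$ and $(\alpha(0),\dots,\alpha(3))=(0,1,5,7)$ we get the eight constants $-1,0,1,2,3,5,6,7$. No boundary is counted more than three times, just as in the intractable eight-phase Chan-Vese model.

## 3 Analysis of tractable models

Fix a tractable model in any of the three settings. The propositions of this section are proved in Appendix A. The first is a consequence of [15].

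**Proposition 6.** *There is a set $V_0\subset V$ such that every instance has a minimizer with values in $V_0$. For a simple model, $V_0=V$. Let $\delta$ be the shortest path metric on $V_0$ generated by $d$. There is a random operation $g:V_0^2\to V_0$ with $g(x,y)=g(y,x)$ and $g(x,x)=x$, such that*

$$\mathbb E\,\delta\big(g(x,y),g(x',y')\big)\le\tfrac12\big(\delta(x,x')+\delta(y,y')\big), \tag{2}$$

*and such that every data term $f=f_u$ satisfies*

$$\mathbb E f(g(x,y))\le\tfrac12\big(f(x)+f(y)\big)\qquad\text{for all }x,y\in V_0. \tag{3}$$

Let $\mathcal C$ be the closed convex cone of all functions satisfying (3). It contains the constant functions and, by (2), each $\delta(\cdot,z)$. Put

$$I(x,y)=\{z:\ \delta(x,z)+\delta(z,y)=\delta(x,y)\}.$$

Applying (3) to $\delta(\cdot,x)$ and $\delta(\cdot,y)$ gives

$$g(x,y)\in I(x,y)\ \text{ almost surely},\qquad \mathbb E\,\delta(x,g(x,y))=\tfrac12\delta(x,y). \tag{4}$$

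Call a pair $x\ne y$ *rigid* if $g(x,y)\in\{x,y\}$ almost surely. By (4), each value then has probability $\frac12$. If the pair is not rigid, then $\Pr(g(x,y)=y)<\frac12$.

Call $x\neq y$ *adjacent* if $I(x,y)=\{x,y\}$. Such a pair is rigid and has $\delta(x,y)=d(x,y)$. An *arc* is an ordered adjacent pair $e=(x,y)$, of length $|e|=\delta(x,y)$. A *square* is a 4-cycle of adjacent points. A *geodesic* from $x$ to $y$ is a path of arcs of total length $\delta(x,y)$. By repeated subdivision, every point of $I(x,y)$ lies on such a geodesic.

**Proposition 7.**

*(a) Any $x,y,z$ have a median, that is, a point of $I(x,y)\cap I(y,z)\cap I(x,z)$.*

*(b) For every arc $e=(x,y)$ and every $z$, we have $\delta(z,x)-\delta(z,y)=\pm|e|$.*

*(c) Opposite sides of a square have equal length, and two consecutive sides form a geodesic.*

*(d) If $y\ne y'$ are neighbors of $x$ in $I(x,z)$, there is a square $x,y,t,y'$ with $t\in I(y,z)\cap I(y',z)$.*

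Fix an operation $g_0$ that occurs with positive probability. An arc $(x,y)$ has *type forward* if $g_0(x,y)=y$, and *type backward* otherwise. Reversing an arc changes its type. Following Djoković [6], we associate with $e=(x,y)$ the set

$$H_e=\{z:\ \delta(z,y)<\delta(z,x)\}.$$

By (b), $z\in H_e$ means $y\in I(x,z)$, and $z\notin H_e$ means $x\in I(y,z)$.

**Proposition 8.** *Every arc entering $H_e$ has the type of $e$. If $x,y$ is a rigid pair, all arcs on all geodesics from $x$ to $y$ have the same type.*

In particular, parallel arcs of a square have the same type. So the corners of any square can be named $p,a,b,q$ in such a way that $(p,a),(p,b),(a,q),(b,q)$ are forward.

**Proposition 9.** *For every square so named and every $f\in\mathcal C$,*

$$f(p)+f(q)\le f(a)+f(b). \tag{5}$$

Thus the submodularity condition of [1] must hold on every square of every tractable model. Propositions 7 and 8 are essentially known [10, 7], and (5) is one of the inequalities of Hirai's discrete convexity [8]. We include direct proofs from (2) and (3).

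## 4 Level set representation of tractable models

In this section the setting is (L1) or (L2). Write $c_j$ for the $j$-th channel of $c$. We first note that

$$\pm c_1,\dots,\pm c_k,\ \|c\|_2^2\in\mathcal C. \tag{6}$$

In (L2), $\|c\|_2^2=f_0$. We obtain $\pm c_j$ as limits of $(f_u-\|u\|_2^2)/(2\|u\|_2)$, as $u$ tends to infinity along a coordinate axis.

In (L1), add the two data terms that have $u_j=t$ and all other coordinates equal to $0$, respectively $L$. The sum is $2|c_j-t|$ plus a constant. The choices $t=0,L$ give $\pm c_j$. On a finite set, $c_j^2$ is an affine function of $c_j$ plus a nonnegative combination of functions $|c_j-t|$. This proves (6).

By (6), $\mathbb E\,c(g(x,y))=\frac12(c(x)+c(y))$. By (5) and (6), every square satisfies

$$c(p)+c(q)=c(a)+c(b),\qquad \langle c(a)-c(z),\,c(b)-c(z)\rangle\le0\quad\text{for } z=p,q. \tag{7}$$

### 4.1 Increments along geodesics

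For an arc $e=(x,y)$, define the *increment* $v(e)=c(y)-c(x)$ and the *slope* $\sigma(e)=v(e)/|e|$.

**Lemma 10.** *Every arc entering $H_e$ has the same type, length and increment as $e$. Consequently, if $e$ lies on a geodesic from one point to another, then every path of arcs from the first point to the second contains an arc with the type and slope of $e$.*

*Proof.* Let $e=(x,y)$, and let $e'=(x',y')$ enter $H_e$. We use induction on $\delta(x,x')$. If $x'=x$, then $y\in I(x,y')$, so $e'=e$.

Otherwise, consider the numbers $\delta(y,x')-\delta(y,y')$ and $\delta(x,y')-\delta(x,x')$. Each is $\pm|e'|$ and their sum is $2|e|$. So both are positive, and $y'\in I(x',y)$.

Let $x''$ be a neighbor of $x'$ in $I(x',x)\subset I(x',y)$. Then $x''\notin H_e$, so $x''\ne y'$. Proposition 7(d) gives a square $x',x'',y'',y'$ with $y''\in I(y',y)\subset H_e$. The induction hypothesis applies to $(x'',y'')$. This arc has the type, length and increment of $e'$, by Propositions 8 and 7(c) and by (7).

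For the last statement, note that such a path starts outside $H_e$ and ends inside it. □

The next lemma is the main step. It carries the local angle condition (7) over to arcs that are arbitrarily far apart.

**Lemma 11.** *If two arcs $e,e'$ of a geodesic have opposite types, then $\langle\sigma(e),\sigma(e')\rangle\ge0$.*

*Proof.* Take a counterexample $x_0,\dots,x_r$ with $\delta(x_0,x_r)$ minimal. Denote its arcs by $e_i$ and their slopes by $\sigma_i$. By minimality, $e_1$ and $e_r$ have opposite types and $\langle\sigma_1,\sigma_r\rangle<0$. The reversed path is also a minimal counterexample.

*Step 1: $x_1$ is the only neighbor of $x_0$ in $I(x_0,x_r)$.* Suppose that $y$ is another. Proposition 7(d) gives a square $x_0,x_1,t,y$ and a geodesic $x_0,y,t,\dots,x_r$. The arc $(y,t)$ has the type and slope of $e_1$. By Lemma 10, some arc of this geodesic has the type and slope of $e_r$. That arc must be $(x_0,y)$, since otherwise the part starting at $y$ is a shorter counterexample.

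So $(x_0,y)$ and $(y,t)$ have opposite types, which makes $y$ the corner $p$ or $q$ of the square. Now (7) gives $\langle\sigma_r,\sigma_1\rangle\ge0$, a contradiction.

*Step 2: some $e_i$ has the type of $e_r$ and the slope $\sigma_1$.* Among all arcs of the type of $e_r$ on all geodesics from $x_0$ to $x_r$, choose $(z,z')$ with $\delta(x_0,z')$ minimal. The point $z$ is the only neighbor of $z'$ in $I(x_0,z')$. Indeed, by Proposition 7(d), a second neighbor would be the head of an arc parallel to $(z,z')$ and closer to $x_0$. Thus $I(x_0,z')=I(x_0,z)\cup\{z'\}$.

Let $\sigma$ be the slope of $(z,z')$, and put

$$h(y)=c(y)-c(z')+\delta(y,z')\,\sigma .$$

We show that $h=0$ on $I(x_0,z')$, by induction on $\delta(y,z')$. This is clear for $y=z'$ and $y=z$. For any other $y$, take a geodesic from $y$ through $z$ to $z'$. Its first arc has the type of $e_1$, by the choice of $(z,z')$. By Proposition 8, the pair $y,z'$ is not rigid.

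By induction, $h$ vanishes on $I(y,z')\setminus\{y\}$. So (4) and (6) give

$$\Pr\big(g(y,z')=y\big)\,h(y)=\mathbb E\,h(g(y,z'))=\tfrac12h(y).$$

The probability is less than $\frac12$, and hence $h(y)=0$.

By Step 1, $x_1\in I(x_0,z')$. Therefore $h(x_0)=h(x_1)=0$, which says that $\sigma_1=\sigma$. Lemma 10, applied to $(z,z')$, gives the required $e_i$.

*Step 3.* By symmetry, some $e_j$ has the type of $e_1$ and the slope $\sigma_r$. Since $e_1$ and $e_r$ differ in both type and slope, $i,j\notin\{1,r\}$. Then $e_i$ and $e_j$ give a shorter counterexample. □

### 4.2 The representation

We need Rankin's observation [13] that *a family of nonzero vectors in $\mathbb R^k$ with pairwise nonpositive inner products has at most $2k$ members.* To see this, project the others onto the orthogonal complement of one member. At most one projection vanishes and the inner products remain nonpositive, so induction on $k$ applies.

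**Theorem 12.** *For a tractable model in setting (L1) or (L2), there are functions $\phi^1,\dots,\phi^m:V_0\to\{0,1\}$, a vector $c_0$, and nonzero vectors $v_i$, such that $c=c_0+\sum_iv_i\phi^i$ on $V_0$ and the following hold.*

*(i) Along any geodesic from $x$ to $y$, the value of $c$ changes exactly $\sum_i|\phi^i(x)-\phi^i(y)|$ times.*

*(ii) If neither $\phi^i\le\phi^j$ nor $\phi^j\le\phi^i$, then $\langle v_i,v_j\rangle\le0$.*

*(iii) The $\phi^i$ split into at most $2k$ nested families. There is a map $\pi:V_0\to\mathbb Z^{2k}$ such that $\pi(x)$ determines $c(x)$, and the number in (i) equals $\|\pi(x)-\pi(y)\|_1$.*

*Proof.* Let $\mathcal H$ be the family of distinct sets $H_e$ with $e$ forward and $v(e)\ne0$. By Lemma 10, all arcs entering $H\in\mathcal H$ are forward and have the same increment $v_H\neq0$. All arcs leaving $H$ are backward, with increment $-v_H$. By Lemma 11, no geodesic both enters and leaves $H$.

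If $e'=(x',y')$ enters $H$, then $H=H_{e'}$. Indeed, for $z\in H_{e'}$ there is a geodesic $x',y',\dots,z$. It enters $H$, so $z\in H$. For $z\notin H_{e'}$ there is a geodesic $y',x',\dots,z$. It leaves $H$, so $z\notin H$.

Thus an arc with nonzero increment crosses exactly one member of $\mathcal H$, and any other arc crosses none. Let the $\phi^i$ be the indicator functions of the members $H$, and the $v_i$ the vectors $v_H$. Then $c-\sum_i v_i\phi^i$ does not change along any arc, so it is constant. Statement (i) follows because a geodesic crosses each $H$ at most once.

If $H$ and $H'$ are not nested, take a geodesic from $H\setminus H'$ to $H'\setminus H$. It contains a backward arc with increment $-v_H$ and a forward arc with increment $v_{H'}$. Lemma 11 gives (ii).

By (ii) and Rankin's bound, every antichain of $(\mathcal H,\subset)$ has at most $2k$ members. By Dilworth's theorem [5], $\mathcal H$ is then a disjoint union of $2k$ chains, some possibly empty. Let $\pi_l(x)$ be the number of sets in the $l$-th chain that contain $x$. This proves (iii). □

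### 4.3 Lower bounds on the loss

The idea is that a model charges no more for a staircase along a geodesic than for a single jump, while the Mumford-Shah energy pays for every step.

*Proof of Theorem 1(a).* Here $\pi:V\to\mathbb Z^2$ is injective. Let $r$ be the $\ell^1$ diameter of its image. The numbers $\pi_1+\pi_2$ and $\pi_1-\pi_2$ have equal parity, and each ranges within $r+1$ consecutive integers. Hence $n\le\lceil(r+1)^2/2\rceil$, which gives $r\ge D_n$.

By Theorem 12 there is a geodesic $x_0,\dots,x_r$. Consider the one-dimensional signal consisting of $N$ copies of $c(x_0)$, then $c(x_1),\dots,c(x_{r-1})$, then $N$ copies of $c(x_r)$. Let $\lambda_p=1$, and give weight $\nu$ to consecutive pixels.

The labeling that copies the signal has energy $\nu\delta(x_0,x_r)$. If $N$ is large in terms of $\nu$, every minimizer uses $x_0$ somewhere in the first run and $x_r$ somewhere in the last. Its boundary cost alone is then at least $\nu\delta(x_0,x_r)$. So the copy is the only minimizer, and its Mumford-Shah energy is $\nu r$.

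A segmentation with a single jump has Mumford-Shah energy $\nu+O(1)$, uniformly in $N$. Letting $\nu\to\infty$ shows that the loss is at least $r$. □

*Proof of Theorem 2.* The upper bound was proved in Section 2.1. For the lower bound, let the loss be $A<\infty$.

Take one terminal pixel for each $a\in C$, with intensity $a$. Join each pair of terminals by a separate path of $|V|$ edges of weight 1, with $\lambda_p=0$ at its interior pixels. Give the terminals such large data weights that every minimizer assigns to terminal $a$ a label with constant $a$.

Choose a minimizer $x$ with values in $V_0$, and let $s_a$ be its label at terminal $a$. We may relabel each path along a geodesic from $s_a$ to $s_b$, repeating labels as needed, since this does not increase the energy. Now set $u_p=c(x_p)$ and $\lambda_p=\eta>0$ at the interior pixels. The added terms are nonnegative and vanish at $x$. So every minimizer $x'$ of the new instance satisfies $c\circ x'=c\circ x$. By Theorem 12,

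$$E_{MS}(c\circ x)=\sum_{\{a,b\}}\|\pi(s_a)-\pi(s_b)\|_1,\qquad\text{whereas}\qquad \min E_{MS}\le\binom n2+O(\eta).$$

Letting $\eta\to0$, we see that the $n$ distinct points $\pi(s_a)$ have average pairwise distance at most $A$. So for some $a$, the mean of $\|\pi(s_a)-\pi(s_b)\|_1$ over $b\in C$ is at most $A$. For $t>0$, Jensen's inequality gives

$$n\exp(-tA)\le\sum_{z\in\mathbb Z^{2k}}\exp(-t\|z\|_1)\le(1+2/t)^{2k}.$$

Taking $t=2k/A$ yields $n^{1/(2k)}\le3(1+A/k)$. □

## 5 Bounded intensities

In setting (B) with $\beta>1$, the argument for (6) is not available. We work instead with the two data terms

$$F=c^\beta,\qquad G=(L-c)^\beta,$$

which lie in $\mathcal C$. The model is simple and tractable throughout this section.

Call $(s,o,t)$ a *hinge* if $o\notin\{s,t\}$, every geodesic from $s$ to $t$ passes through $o$, and on these geodesics all arcs entering $o$ have one type while all arcs leaving $o$ have the other. The next inequality corresponds to Hirai's inequality for antipodal pairs [8].

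**Lemma 13.** *For a hinge $(s,o,t)$ and $f\in\mathcal C$,*

$$\frac{f(o)-f(s)}{\delta(s,o)}\le\frac{f(t)-f(o)}{\delta(o,t)}. \tag{8}$$

*Moreover, $c(o)$ lies strictly between $c(s)$ and $c(t)$. The latter also holds whenever $(s,o)$ and $(o,t)$ are consecutive arcs of opposite types on a geodesic.*

*Proof.* Put $\tau=\delta(s,\cdot)$ on $I(s,t)$. No point other than $o$ has $\tau=\tau(o)$. If (8) fails, then $(\tau(o),f(o))$ lies strictly above the lower convex hull of the points $(\tau(z),f(z))$. So there is an affine function $\ell$ such that $h=f-\ell\circ\tau$ is nonnegative, is positive at $o$, and has zeros on both sides of $o$.

Let $s'$ and $t'$ be zeros nearest to $o$ on the two sides. They are the only zeros in $I(s',t')$. By (3) and (4), $\mathbb E\,h(g(s',t'))\le0$, so the pair $s',t'$ is rigid. This contradicts Proposition 8 and proves (8). Applying (8) to $F$ and $G$ shows that $c(o)$ lies between $c(s)$ and $c(t)$.

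Two consecutive arcs of opposite types either form a hinge or, by Proposition 7(d), lie in a square with $o\in\{p,q\}$. In the second case, apply (5) to $f_{c(s)}$ and $f_{c(t)}$. This shows that $|c(o)-c(s)|$ and $|c(o)-c(t)|$ are both at most $|c(s)-c(t)|$, as required. □

A *flip* of a geodesic replaces two consecutive sides of a square by the other two. Any two geodesics from $x$ to $y$ are connected by flips. This follows by induction on $\delta(x,y)$, using Proposition 7(d) when the first arcs differ. Hence they have equally many arcs of each type. We call the pair $x,y$ *mixed* if both types occur.

The points that lie on all geodesics from $x$ to $y$ divide $I(x,y)$ into successive intervals, which we call *blocks*. Their arcs are directed from $x$ towards $y$.

**Lemma 14.** *Each block is of one of two kinds.*

- *Pure: all its arcs have the same type.*
- *Monotone: $c$ increases along all its arcs or decreases along all of them, and both types occur among its first arcs and among its last arcs.*

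*Proof.* Give an arc the sign $+$ if it is forward and increases $c$, or is backward and decreases $c$. Give it the sign $-$ otherwise. By Lemma 13, consecutive arcs of a geodesic with equal signs have equal types. Also, in a square both $c(p)$ and $c(q)$ lie between $c(a)$ and $c(b)$. So opposite sides have equal signs, and consecutive sides have opposite signs.

Let the $i$-th *layer* be the set of $i$-th arcs of the geodesics from $x$ to $y$. A flip keeps at least one endpoint of the $i$-th arc, so each layer is a connected graph. Two of its arcs with a common endpoint lie in a square, by Proposition 7(d), and so have opposite signs. Hence a layer is a path or a cycle with alternating signs.

Consider three successive arcs $(a,b),(a',b),(a',b')$ of a layer. Proposition 7(d), applied at $b$ in the direction of $x$, gives an arc $(t,a')$ in the preceding layer parallel to $(a,b)$. The arcs $(t,a')$ and $(a',b')$ are consecutive and have equal signs. Hence $(a,b)$ and $(a',b')$ have the same type. So within a layer the sign determines the type.

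If layers $i$ and $i+1$ belong to one block, some flip changes the $i$-th vertex of a geodesic. The square of this flip has arcs of both signs in both layers, with matching types. So the sign determines the type throughout the block. If only one type occurs, the block is pure. Otherwise the block has at least two layers and the two signs have different types, so it is monotone. □

For $0<c(x)<L$, put

$$\mu(x)=(\beta-1)\ln\frac{c(x)}{L-c(x)}.$$

This is the logarithm of $-F'/G'$, with derivatives taken in $c$. It is nondecreasing in $c$.

**Lemma 15.** *Let $x,y$ be a mixed pair with $0<c(x)<c(y)<L$. If $z\in I(x,y)$ and $c(z)>c(y)$, then*

$$\delta(z,y)\le\big(\mu(y)-\mu(x)\big)\,\delta(x,y).$$

*Proof.* Let $o'$ be the end of the longest initial sequence of pure blocks of one common type. Let $o$ be the end of the longest sequence of monotone blocks that follows. Either sequence may be empty. Since the pair is mixed, $o'\ne y$. We claim that $z\in I(o,y)$ and that, for some $s$,

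$$(s,o,y)\text{ and }(s,o,z)\text{ are hinges},\qquad c(x)\le c(s)<c(o)<c(y). \tag{9}$$

Suppose that $o=o'$. Then $o\ne x$, and $(s,o,y)$ is a hinge for every $s\in I(x,o)\setminus\{o\}$. Taking $s=x$ gives $c(x)<c(o)<c(y)$. The other hinges then give $c\le c(o)$ on $I(x,o)$. So $z$ lies beyond $o$, and (9) holds with $s=x$.

Suppose that $o\ne o'$. Where two monotone blocks meet, we can choose consecutive arcs of opposite types. By Lemma 13, $c$ therefore moves in a single direction from $o'$ to $o$.

If $o\ne y$, choose a last arc $(s,o)$ of type opposite to that of the next block. Then $(s,o,t)$ is a hinge for every $t\in I(o,y)\setminus\{o\}$. If $o'\ne x$, there is likewise a first arc $(o',s')$ such that $(t,o',s')$ is a hinge for every $t\in I(x,o')\setminus\{o'\}$.

If $c$ decreased from $o'$ to $o$, these hinges would give $c(x)\ge c(o')>c(o)\ge c(y)$. So $c$ increases, and they give $c(x)\le c(o')$, and $c\le c(o)\le c(y)$ on $I(x,o)$. Again $z$ lies beyond $o$. In particular $o\ne y$, and (9) holds.

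Now apply (8) to $F$ on $(s,o,y)$ and to $G$ on $(s,o,z)$. Since $G(z)<G(y)$,

$$\frac{\delta(o,y)}{\delta(o,z)}\le\frac{F(y)-F(o)}{G(o)-G(y)}\cdot\frac{G(s)-G(o)}{F(o)-F(s)}\le\exp\big(\mu(y)-\mu(x)\big).$$

The last inequality follows from Cauchy's mean value theorem and (9). Finally, use $\delta(z,y)=\delta(o,y)-\delta(o,z)$ and $1-\exp(-t)\le t$. □

It follows that pairwise mixed labels with nearby constants are almost collinear.

**Lemma 16.** *Let $x_1,\dots,x_N$ be pairwise mixed, with $0<c(x_1)<\dots<c(x_N)<L$ and $\mu(x_N)-\mu(x_1)\le\eta\le\frac14$. Then*

$$\sum_{i<N}\delta(x_i,x_{i+1})\le\exp(16\eta)\,\delta(x_1,x_N).$$

*Proof.* Take three of the points, $x,y,y'$, in increasing order, and let $z$ be a median of them. If $c(z)>c(y)$, Lemma 15 gives $\delta(z,y)\le\eta\,\delta(x,y)$. If $c(z)<c(y)$, the same lemma after the reflection $c\mapsto L-c$ gives $\delta(z,y)\le\eta\,\delta(y,y')$. Otherwise $z=y$. Since $\delta(x,y)+\delta(y,y')=\delta(x,y')+2\delta(z,y)$, we get

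$$\delta(x,y)+\delta(y,y')\le\frac{\delta(x,y')}{1-2\eta}\le\exp(4\eta)\,\delta(x,y'). \tag{10}$$

Now use induction on $N$, the cases $N\le2$ being trivial. Let $i<N$ be the largest index with $\mu(x_i)\le\mu(x_1)+\eta/2$. The induction hypothesis applies with $\eta/2$ to $x_1,\dots,x_i$ and to $x_{i+1},\dots,x_N$. The sum is therefore at most

$$\exp(8\eta)\big(\delta(x_1,x_i)+\delta(x_i,x_{i+1})+\delta(x_{i+1},x_N)\big).$$

At most two applications of (10) complete the proof. □

*Proof of Theorem 3.* We have $1\le\delta\le D$ off the diagonal. Fix a base label. Define the *height* of $x$ as the number of forward arcs minus the number of backward arcs on a geodesic from the base to $x$.

By Proposition 7(b), the height increases by 1 along every forward arc. So two distinct labels of equal height form a mixed pair. A geodesic has at most $D$ arcs, so at most $D+1$ heights occur.

Discard the labels with constant $0$ or $L$. The remaining values of $\mu$ are covered by at most $1+32(\beta-1)\ln(1/\varepsilon)$ intervals of length $\frac1{16}$. By Lemma 16, at most $3D+1$ labels share both a height and an interval. Multiplying the three bounds proves the theorem. □

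## 6 The Chan-Vese model with more level set functions

*Proof of Theorem 4.* Suppose that the model is tractable. Then $\delta=d$, and the arcs are the directed edges of the cube. By Proposition 8, all arcs that increase $\phi^i$ have the same type. After replacing some $\phi^i$ by $1-\phi^i$, all increasing arcs are forward.

(a) By Lemma 13, the constant at $(0,\dots,0)$ lies strictly between the constants at any two of its neighbors. This is impossible if there are three neighbors.

(b), (c) By (7), $c$ is affine on the cube, and its coefficients $v_i$ have pairwise nonpositive inner products. They are nonzero because the constants are distinct. Rankin's bound gives $m\le2k$.

Conversely, under the condition in (b), the $L^2$ data term is a quadratic polynomial in the $\phi^i$ with nonpositive mixed coefficients $2\langle v_i,v_j\rangle$. So the energy is minimized by a graph cut [11]. For existence in (c), assign at most two level set functions to each channel and apply Proposition 5, with $c(i,j)=2i+j$ suitably rescaled. □

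## 7 Conclusions

We have determined the price of making a multiphase model exactly minimizable. In settings (L1) and (L2), the least possible loss of a simple model with $n$ gray phases, over all choices of constants, is $\lceil\sqrt{2n-1}\rceil-1$. One graph cut attains it, so more powerful exact algorithms bring no improvement. The restriction to four phases in [1] reflects the fact that at most $2k$ nonzero vectors in $\mathbb R^k$ can have pairwise nonpositive inner products.

Some cases remain open. Our hardness reduction uses pixel and edge weights, and does not cover uniformly weighted grids. For equally spaced gray constants, our bounds differ asymptotically by a factor $\sqrt2$. For bounded intensities and $\beta>1$ we have treated only simple gray models, and Theorem 3 bounds their boundary costs rather than their loss. We do not know whether its logarithmic factor is needed.

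## A Proofs of Propositions 6-9

### A.1 Proof of Proposition 6

We use the following theorem of Thapper and Živný ([15]; Lemmas 2 and 3, Proposition 3 and Theorem 5 in the arXiv version).

*Let $\Gamma$ be a finite set of rational-valued functions on powers of a finite set $V$. Either minimizing nonnegatively weighted sums of functions from $\Gamma$ is NP-hard, or there is a set $V_0\subset V$ with the following two properties. Every such sum has a minimizer with values in $V_0$. There is a random symmetric idempotent operation $g:V_0^2\to V_0$ which, applied componentwise, satisfies $\mathbb E\,h(g(\mathbf x,\mathbf y))\le\frac12(h(\mathbf x)+h(\mathbf y))$ for all $h\in\Gamma$ and all tuples $\mathbf x,\mathbf y$ over $V_0$.*

Take $\Gamma=\{d\}\cup\{f_u:u\in U\}$, where $U$ is a finite set of admissible intensities. We first embed any weighted sum in $N$ variables into an image.

In the grid $|s|,|t|\le2N+|U|+1$, represent variable $i$ by the diagonal $s-t=2i$ and the antidiagonal $s+t=2i+1$. These lines are pairwise disjoint, and each is connected in the 8-neighborhood system. Diagonal $i$ touches antidiagonal $j$ along the edge from $(i+j,j-i)$ to $(i+j+1,j-i)$.

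Put very large weights along the lines and on the contacts with $i=j$, so that a minimizer uses one label on both lines of a variable. For $i<j$, put the weight of $d(x_i,x_j)$ on the corresponding contact. Put the unary terms of variable $i$ on distinct pixels of its diagonal, and let all other weights be zero. This is a polynomial reduction. So for a tractable model, the second alternative holds for every $U$.

Exhaust the admissible rational intensities by an increasing sequence of finite sets $U$. Along a subsequence, $V_0$ is constant and the distribution of $g$ converges. The limit satisfies (3) for all $u$, and satisfies (2) with $d$ in place of $\delta$.

To pass to $\delta$, take shortest paths from $x$ to $x'$ and from $y$ to $y'$. Pad them by repetitions to the same number of steps, apply $g$ termwise, and sum the inequalities for $d$.

Finally, in a simple model the one-pixel instance with intensity $c(x)$ has $x$ as its only minimizer. So $V_0=V$. □

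### A.2 Proof of Proposition 7

(a) Suppose that $x,y,z$ have no median, and that their perimeter is minimal with this property. None of the three lies between the other two, so all their triangle inequalities are strict. Also,

$$I(y,x)\cap I(y,z)=\{y\}.$$

Indeed, another point $y'$ of this set would give a triple $x,y',z$ of smaller perimeter, whose median would be a median of $x,y,z$.

Let $t\in I(y,z)$. If $\delta(x,t)<\delta(x,z)+\delta(z,t)$, then $x,y,t$ has smaller perimeter and so has a median, which can only be $y$. Thus $\delta(x,t)$ equals either $\delta(x,y)+\delta(y,t)$ or $\delta(x,z)+\delta(z,t)$. For $t\ne y,z$, both values exceed

$$\frac{\delta(t,z)\,\delta(x,y)+\delta(y,t)\,\delta(x,z)}{\delta(y,z)},$$

because $|\delta(x,y)-\delta(x,z)|<\delta(y,z)$. By (4), and by (3) for $\delta(x,\cdot)$, the pair $y,z$ is rigid. The same holds for the other two pairs.

Let $\theta=\Pr\big(g(x,y)=x,\ g(x,z)=z\big)$. All marginal probabilities are $\frac12$, so (2) gives

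$$(\tfrac12-\theta)\,\delta(y,z)+\theta\big(\delta(x,y)+\delta(x,z)\big)\le\tfrac12\delta(y,z).$$

Hence $\theta=0$. So, almost surely, $g$ selects $x$ from both of its pairs or from neither. The same holds for $y$ and $z$. This is impossible, since the total number of selections is three.

(b) A median of $x,y,z$ is $x$ or $y$.

(c) If $y\ne y'$ are neighbors of $x$, a median of the three points must be $x$. So $y,x,y'$ is a geodesic. If the sides of a square have lengths $w_1,\dots,w_4$ in cyclic order, then $w_1+w_2=w_3+w_4$ and $w_2+w_3=w_4+w_1$. Hence $w_1=w_3$ and $w_2=w_4$.

(d) Put $w=\delta(x,y)$ and $w'=\delta(x,y')$, and let $t$ be a median of $y,y',z$. We have $\delta(y,y')=w+w'$ and $\delta(y,z)-\delta(y',z)=w'-w$. Therefore $\delta(y,t)=w'$, $\delta(y',t)=w$ and $\delta(x,t)=w+w'$.

For $s\in I(y,t)$ we have $\delta(s,x)=w+\delta(y,s)$ and $\delta(s,y')=w+w'-\delta(y,s)$. By (b), the difference of these numbers is $\pm w'$. So $s\in\{y,t\}$, and $y,t$ are adjacent. By symmetry, so are $y',t$. □

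### A.3 Proof of Proposition 8

Let $e=(x,y)$, and let $x',y'$ be a rigid pair with $x'\notin H_e$ and $y'\in H_e$. Then $\delta(x',y)=\delta(x',x)+|e|$ and $\delta(y',x)=\delta(y',y)+|e|$. Let $\theta$ be the probability that exactly one of the events $g(x,y)=y$ and $g(x',y')=y'$ occurs. We get

$$\mathbb E\,\delta\big(g(x,y),g(x',y')\big)=\tfrac12\big(\delta(x,x')+\delta(y,y')\big)+\theta|e|.$$

By (2), $\theta=0$. So $e$ is forward if and only if $g_0(x',y')=y'$.

The first statement is the case in which $(x',y')$ is an arc. The second follows by letting $e$ run over the arcs of the geodesics from $x'$ to $y'$. □

### A.4 Proof of Proposition 9

We first show that $I(a,b)=\{p,a,b,q\}$. Otherwise $a$ has a neighbor $t\ne p,q$ in $I(a,b)$. Proposition 7(d), applied to the neighbors $p$ and $t$ of $a$, shows that $t$ is adjacent to $b$. In the square $a,p,b,t$, the arc $(b,t)$ is parallel to $(p,a)$ and so is forward. In the square $a,q,b,t$, the arc $(t,b)$ is parallel to $(a,q)$ and so is also forward. This is a contradiction.

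Let $\xi$ and $\zeta$ be the indicator functions of $\{a,q\}$ and $\{b,q\}$. Put $w=\delta(p,a)$ and $w'=\delta(p,b)$. On the square,

$$\delta(s,t)=w|\xi(s)-\xi(t)|+w'|\zeta(s)-\zeta(t)|.$$

The random point $z=g(a,b)$ lies in the square, and $\mathbb E\,\delta(z,t)\le\frac12(w+w')$ for each of the four corners $t$. Hence $\mathbb E\,\xi(z)=\mathbb E\,\zeta(z)=\frac12$.

By (2), $\mathbb E\,\delta(z,g(p,b))\le w/2$. Since $\xi(g(p,b))=0$, the $\xi$ coordinate alone contributes $w/2$. So $\zeta(z)=\zeta(g(p,b))$ almost surely. In the same way, $\xi(z)=\xi(g(p,a))$. In particular $g_0(a,b)=q$, and so $\theta=\Pr(z=q)>0$.

The two means give $\Pr(z=p)=\theta$ and $\Pr(z=a)=\Pr(z=b)=\frac12-\theta$. Substituting these probabilities in (3) and dividing by $\theta$ gives (5). □

## References

[1] E. Bae and X.-C. Tai, *Efficient global minimization for the multiphase Chan-Vese model of image segmentation*, in Energy Minimization Methods in Computer Vision and Pattern Recognition, Springer, 2009, pp. 28–41.

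[2] E. Bae and X.-C. Tai, *Efficient global minimization methods for image segmentation models with four regions*, J. Math. Imaging Vis., 51 (2015), pp. 71–97.

[3] Y. Boykov, O. Veksler, and R. Zabih, *Fast approximate energy minimization via graph cuts*, IEEE Trans. Pattern Anal. Mach. Intell., 23 (2001), pp. 1222–1239.

[4] A. Delong and Y. Boykov, *Globally optimal segmentation of multi-region objects*, in IEEE International Conference on Computer Vision, 2009.

[5] R. P. Dilworth, *A decomposition theorem for partially ordered sets*, Ann. of Math., 51 (1950), pp. 161–166.

[6] D. Ž. Djoković, *Distance-preserving subgraphs of hypercubes*, J. Combin. Theory Ser. B, 14 (1973), pp. 263–267.

[7] M. Dvořák and V. Kolmogorov, *Generalized minimum 0-extension problem and discrete convexity*, arXiv:2109.10203.

[8] H. Hirai, *Discrete convexity and polynomial solvability in minimum 0-extension problems*, Math. Program., 155 (2016), pp. 1–55.

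[9] H. Ishikawa, *Exact optimization for Markov random fields with convex priors*, IEEE Trans. Pattern Anal. Mach. Intell., 25 (2003), pp. 1333–1336.

[10] A. V. Karzanov, *Hard cases of the multifacility location problem*, Discrete Appl. Math., 143 (2004), pp. 368–373.

[11] V. Kolmogorov and R. Zabih, *What energy functions can be minimized via graph cuts?*, IEEE Trans. Pattern Anal. Mach. Intell., 26 (2004), pp. 147–159.

[12] D. Mumford and J. Shah, *Optimal approximations by piecewise smooth functions and associated variational problems*, Comm. Pure Appl. Math., 42 (1989), pp. 577–685.

[13] R. A. Rankin, *The closest packing of spherical caps in n dimensions*, Proc. Glasgow Math. Assoc., 2 (1955), pp. 139–144.

[14] D. Schlesinger and B. Flach, *Transforming an arbitrary minsum problem into a binary one*, Technical Report TUD-FI06-01, TU Dresden, 2006.

[15] J. Thapper and S. Živný, *The complexity of finite-valued CSPs*, J. ACM, 63 (2016), article 37; arXiv:1210.2987.

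[16] L. A. Vese and T. F. Chan, *A multiphase level set framework for image segmentation using the Mumford and Shah model*, Int. J. Comput. Vis., 50 (2002), pp. 271–293.
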